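# A Short Proof of the Sum-Rate Capacity Theorem for Degraded Interference Networks

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **Farsani's sum-rate capacity theorem for degraded interference networks is given a short proof. The theorem covers discrete memoryless and Gaussian single-hop networks with any numbers of transmitters and receivers and any assignment of independent messages. It gives a single-letter formula, and states that it suffices to send an explicit subset of the messages and decode them successively. The original converse consists of an induction over the receivers followed by two iterative procedures that eliminate messages. Here these three stages are replaced by one four-line chain. A known telescoping identity moves all the messages behind the conditioning bar, where a single inequality both reduces the bound to one letter and eliminates the unwanted messages. The same identity yields an explicit power-allocation formula for degraded Gaussian networks with scalar inputs and outputs, without the entropy power inequality.**

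## Contents

- I. Introduction
- II. The Network and Its Messages
- III. Degraded Networks: Proof of the Sum-Rate Formula
- IV. Degraded Networks: Optimal Distributions
- Conclusion
- Appendix
- References

# I. INTRODUCTION

An interference network is a single-hop system in which each message is known to some of the transmitters and requested by some of the receivers. It is *degraded* if the receivers can be ordered so that each observes a noisy version of the previous one's signal. Farsani [1, Th. 1] determined the sum-rate capacity of all such networks and identified a subset $\mathbb M^*$ of the messages that suffices to achieve it. The result is also presented in the thesis [2].

Most of the work in [1] lies in the converse, which has three stages.

1. A single-letter bound involving all the messages is derived by an induction that passes past outputs from one receiver to the next [1, Lemma 2].
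2. For each set of transmitters in turn, its messages are moved through the terms of this bound and merged [1, (43)–(57)].
3. The remaining unwanted messages are moved and merged one at a time, with an enlargement of the class of distributions at each step [1, (62)–(75)].

The later converses in [3] and [4] treat less-noisy receivers by repeated use of the Csiszár–Körner identity. For the selection of messages, [3] draws on [1].

Shorter arguments are known for special message sets. The degraded Gaussian interference channel, with one private message per transmitter–receiver pair, was solved by Jose and Vishwanath [5]. Tuninetti [6] reproved their result from an outer bound for general memoryless interference channels, obtained by exchanging two chain-rule summations. Maamari, Tuninetti and Devroye [7] gave a bound of the same form for cumulative message sharing. The same exchange appears in Kim's treatment of directed information [8, (9)].

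Our proof is closest to [6]. For the classical interference channel, where no message has to be eliminated, our converse is essentially Tuninetti's argument. The new observation is that this form of the bound makes the elimination of messages free, for every message set. The messages occur in it only as conditioning variables, and the usual single-letterization step can discard any of them. We therefore bundle the messages of the code once, at the start, and discard the excess conditioning in that step. The intermediate bound and both elimination procedures of [1] are then unnecessary.

The other ingredients are known. The single-letterization is of the kind used by Wyner for the wiretap channel [9]. Absorbing one message into another is done step by step in [1], and is related to rate delegation in multiple access channels [10]. For achievability we use independent codebooks, following Han [11] and the alternative scheme described in [1, Sec. IV.A.5]. We claim no novelty for that half, and include its proof for completeness.

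In Section II we define the network and the set $\mathbb M^*$. Section III contains the whole proof of the theorem. Section IV and the Appendix are supplements on which that proof does not depend. There we evaluate the formula for Gaussian networks and show that its supremum is attained when the auxiliary variables may be uniform on $[0,1]$.

# II. THE NETWORK AND ITS MESSAGES

## II.A) Network Model

The network is memoryless and has no feedback. Its input is $\mathbf X=(X_1,\dots,X_{K_1})$ and its outputs are $Y_1,\dots,Y_{K_2}$. It is either *discrete*, with finite alphabets, or *Gaussian*, with real signals

$$Y_j=\sum_{i}a_{ji}X_i+Z_j,\qquad Z_j\sim\mathcal N(0,1),$$

and a power limit $P_i$ at transmitter $i$. The limit may be imposed on each codeword or on average over the messages; the proof covers both conventions. Logarithms are to base 2.

The messages $M_m$, indexed by a finite set $\mathbb M$, are independent and uniform. Message $m$ is known to a nonempty set $\Delta(m)$ of transmitters and is requested by a nonempty set $\nabla(m)$ of receivers. In a code of length $n$, each $X_i^n$ is a function of the messages known to transmitter $i$, and receiver $j$ estimates its messages from $Y_j^n$. The sum-rate capacity $\mathcal C_{sum}$ is the supremum of $\sum_m R_m$ over the rate tuples achievable with vanishing average error probability.

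***Definition 1: Degraded Network***

*The network is physically degraded if its transition law factors according to the Markov chain*

$$\mathbf X\to Y_1\to Y_2\to\cdots\to Y_{K_2}.\tag{1}$$

*It is degraded if its marginals $P_{Y_j|\mathbf X}$ are those of a physically degraded network.*

Each receiver's error probability depends only on its own marginal, and so does each term of the formula (3) below. We may therefore assume (1) throughout. We let $Y_{K_2+1}$ be a constant.

## II.B) The Selected Messages

The *level* of a message is the index of the weakest receiver that requests it:

$$\ell(m)\triangleq\max\nabla(m).$$

For any family of variables indexed by messages, the subscript $[j]$ denotes the tuple of those of level $j$, and $[>j]$ the tuple of those of level greater than $j$. An empty tuple is a constant.

***Definition 2: The Set $\mathbb M^*$***

*For each transmitter set that occurs, keep one message of least level among those with that transmitter set, breaking ties arbitrarily. Call the result $\widetilde{\mathbb M}$. Then $\mathbb M^*$ consists of those $s\in\widetilde{\mathbb M}$ for which no $s'\in\widetilde{\mathbb M}$ has $\Delta(s')\supsetneq\Delta(s)$ and $\ell(s')\le\ell(s)$.*

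This is the set defined in [1, (43), (55), (66), (75)]. Its members of level $j$ form the set denoted there by $\mathbb M^*_{Y_j}$. We need only one of its properties.

***Lemma 1)*** *There is a map $\pi:\mathbb M\to\mathbb M^*$ such that, for every $m$,*

$$\Delta(\pi(m))\supseteq\Delta(m),\qquad \ell(\pi(m))\le\ell(m).\tag{2}$$

*Proof of Lemma 1)* Some member of $\widetilde{\mathbb M}$ meets both conditions, namely the one kept for $\Delta(m)$. Among all such members, choose one with the most transmitters. It belongs to $\mathbb M^*$ by Definition 2. ■

# III. DEGRADED NETWORKS: PROOF OF THE SUM-RATE FORMULA

We begin with the identity that drives the converse. It is the degraded case of the exchange of summations in [6] and [8], and it can be proved by telescoping.

***Lemma 2)*** *Let $A=(A_1,\dots,A_{K_2})$ take finitely many values, let $\mathbf X$ be a function of $A$, and let $A\to\mathbf X\to Y_1\to\cdots\to Y_{K_2}$ be a Markov chain. Then*

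$$\sum_{j=1}^{K_2} I(A_j;Y_j|A_{>j})=\sum_{j=1}^{K_2} I(\mathbf X;Y_j|Y_{j+1},A_{>j}).$$

*Proof of Lemma 2)* Put $c_j=I(\mathbf X;Y_j|A_{\ge j})$, which is finite. By the Markov chain, $I(A_j,\mathbf X;Y_j|A_{>j})$ and $I(\mathbf X;Y_j,Y_{j+1}|A_{>j})$ both equal $I(\mathbf X;Y_j|A_{>j})$. Expanding each by the chain rule gives

$$I(A_j;Y_j|A_{>j})+c_j=c_{j+1}+I(\mathbf X;Y_j|Y_{j+1},A_{>j}).$$

Sum over $j$ and note that $c_1=c_{K_2+1}=0$. ■

***Definition 3: Admissible Distributions***

*A distribution is admissible if it is generated as follows. The variables $Q$ and $W_s$, $s\in\mathbb M^*$, are mutually independent. Each $X_i$ is a deterministic function of $Q$ and $(W_s: i\in\Delta(s))$, with $\mathbb E[X_i^2]\le P_i$ in the Gaussian case. The outputs are obtained from $\mathbf X$ through the network.*

*The class $\mathcal P^*$ consists of the admissible distributions in which $Q$ takes finitely many values and each $W_s$ is uniform on a finite set.*

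For an admissible distribution, define

$$F\triangleq\sum_{j=1}^{K_2} I\big(W_{[j]};Y_j\,\big|\,W_{[>j]},Q\big).\tag{3}$$

This is the expression in [1, (76)–(77)]. We write $W_s$ for its auxiliary variables to distinguish them from the messages of a code.

***Theorem 1) (Farsani [1, Th. 1])*** *For every degraded interference network, discrete or Gaussian, with any assignment of messages,*

$$\mathcal C_{sum}=\sup_{\mathcal P^*}F.\tag{4}$$

*Every smaller sum-rate is achieved by sending only the messages in $\mathbb M^*$ and decoding successively. The supremum is unchanged if it is taken over all admissible distributions.*

*Proof of Theorem 1)*

***Converse.*** Take a code of length $n$, sum-rate $R_\Sigma$ and error probability $P_e$. Bundle its messages according to Lemma 1:

$$W_s\triangleq\big(M_m:\pi(m)=s\big),\qquad s\in\mathbb M^*.$$

The bundles are independent and uniform. The two conditions in (2) give, respectively:

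- **(i)** $X_i^n$ is a function of $(W_s:i\in\Delta(s))$;
- **(ii)** $W_{[>j]}$ is a sub-tuple of $M_{[>j]}$.

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Let $\mathbf X$ and $Y_j$ be the input and outputs at time $Q$. By (i) and the code's power constraint, the resulting distribution belongs to $\mathcal P^*$. Now

$$\begin{aligned}
(1-P_e)\,nR_\Sigma-K_2
&\overset{(a)}{\le}\sum_j I\big(M_{[j]};Y_j^n\,\big|\,M_{[>j]}\big)\\
&\overset{(b)}{=}\sum_j I\big(\mathbf X^n;Y_j^n\,\big|\,Y_{j+1}^n,M_{[>j]}\big)\\
&\overset{(c)}{\le}n\sum_j I\big(\mathbf X;Y_j\,\big|\,Y_{j+1},W_{[>j]},Q\big)\\
&\overset{(d)}{=}n\sum_j I\big(W_{[j]};Y_j\,\big|\,W_{[>j]},Q\big)=nF.
\end{aligned}\tag{5}$$

Step (a) is Fano's inequality, since receiver $j$ decodes $M_{[j]}$ and the messages are independent. Step (b) is Lemma 2 for the $n$-fold network, and step (d) is Lemma 2 for each value of $Q$.

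For (c), expand $Y_j^n$ by the chain rule. The term at time $t$ is

$$\begin{aligned}
I\big(\mathbf X^n;Y_{j,t}\,\big|\,Y_j^{t-1},Y_{j+1}^n,M_{[>j]}\big)
&\le I\big(\mathbf X^n,Y_j^{t-1},Y_{j+1}^n,M_{[>j]};\,Y_{j,t}\,\big|\,Y_{j+1,t},W_{[>j]}\big)\\
&=I\big(\mathbf X_t;Y_{j,t}\,\big|\,Y_{j+1,t},W_{[>j]}\big).
\end{aligned}$$

The inequality follows from (ii) and the chain rule. The equality holds because, given $\mathbf X_t$, the outputs at time $t$ are independent of the messages and of the signals at all other times. Summing over $t$ proves (c).

Dividing (5) by $n$ and letting $n\to\infty$ with $P_e\to0$ gives $\mathcal C_{sum}\le\sup_{\mathcal P^*}F$.

***Achievability.*** Fix any admissible distribution. Number the members of $\mathbb M^*$ as $1,\dots,L$ in order of nonincreasing level, and write $W^s=(W_1,\dots,W_s)$. By the chain rule,

$$F=\sum_{s=1}^L I_s,\qquad I_s\triangleq I\big(W_s;Y_{\ell(s)}\,\big|\,W^{s-1},Q\big).\tag{6}$$

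Choose $R_s<I_s$ when $I_s>0$. Give rate zero to all other messages, including those outside $\mathbb M^*$; these need no decoding.

Draw a sequence $Q^n$ and, for each $s$, a codebook of $\lceil 2^{nR_s}\rceil$ words $W_s^n$. All symbols are drawn independently from their marginal laws. Transmitter $i$ applies its function, symbol by symbol, to $Q^n$ and the codewords of its messages. Receiver $j$ decodes in order all $s$ with $\ell(s)\ge j$. These form an initial segment of $1,\dots,L$ containing every selected message that it requests.

At step $s$, suppose receiver $j$ is given the true earlier codewords. It then holds $n$ i.i.d. copies of $V=(Y_j,W^{s-1},Q)$. By independence and (1),

$$I(W_s;V)=I(W_s;Y_j|W^{s-1},Q)\ge I_s>R_s.$$

This mutual information is at most $I(\mathbf X;Y_j)$, so it is finite.

We use Shannon's threshold decoder [12]. Let $\imath=\log\frac{dP_{W_sV}}{d(P_{W_s}\times P_V)}$, fix $\gamma\in(R_s,I_s)$, and look for a unique codeword with $\sum_t\imath(W_{s,t},V_t)>n\gamma$. The true codeword passes this test with probability tending to one, by the law of large numbers. Any other codeword is independent of $V^n$, so by Markov's inequality it passes with probability at most $2^{-n\gamma}$. Since $R_s<\gamma$, the test fails with vanishing probability.

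A receiver's first decoding error is a failure of one of these finitely many tests. The error probability averaged over the random code therefore vanishes, and a good deterministic code exists.

In the Gaussian case, make one adjustment before fixing the code. Append $\lceil\delta n\rceil$ zeros to each transmitted word, with $\delta>0$, and replace any word that still violates its power limit by zeros. A replacement has vanishing probability by the law of large numbers, and the rate loss disappears as $\delta\to0$.

Thus $F\le\mathcal C_{sum}$ for every admissible distribution. Together with the converse, this proves all the assertions. ■

***Remarks 1:***

1. Both elimination procedures of [1] are contained in step (c), where $M_{[>j]}$ is replaced by its sub-tuple $W_{[>j]}$. This step is needed anyway to obtain a single-letter bound.

2. The formula is written with "max" in [1], where the auxiliary alphabets are not specified and attainment is not discussed. For finite uniform auxiliaries it must be read as a supremum. Indeed, consider the single-user Z-channel in which input 1 is received as 0 with probability $1/3$. Its unique optimal input has $P(X=1)=3/(2+3\sqrt3)$, whereas $P(X=1|Q=q)$ is rational throughout $\mathcal P^*$. Proposition 2 below shows that "max" is literally correct for auxiliaries uniform on $[0,1]$.

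***Example 1;***

Take three transmitters, two receivers and three messages:

| Message | Transmitters | Receivers |
|---|---|---|
| $a$ | $\{1,2\}$ | $\{1\}$ |
| $b$ | $\{1\}$ | $\{2\}$ |
| $c$ | $\{3\}$ | $\{2\}$ |

Here $\mathbb M^*=\{a,c\}$, and the bundles are $W_a=(M_a,M_b)$ and $W_c=M_c$. The second line of (5) is

$$I(\mathbf X^n;Y_1^n|Y_2^n,M_b,M_c)+I(\mathbf X^n;Y_2^n).$$

Step (c) drops $M_b$ from the conditioning, along with the symbols at other times. Step (d) then gives $F=I(W_a;Y_1|W_c,Q)+I(W_c;Y_2|Q)$.

# IV. DEGRADED NETWORKS: OPTIMAL DISTRIBUTIONS

## IV.A) Gaussian Networks

The optimality of Gaussian inputs is asserted in [1, Remarks 1]. It is argued there for two example networks by means of the entropy power inequality [1, Props. 4 and 5]. Lemma 2 allows us to treat all message sets at once.

After changing the signs of some outputs, a degraded Gaussian network has the form

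$$Y_j=g_jS+Z_j,\qquad S=\sum_i a_iX_i,\qquad g_1\ge\dots\ge g_{K_2}\ge0.\tag{7}$$

To see this, note that two inputs giving $Y_1$ the same law must give every $Y_j$ the same law. Hence every row of the gain matrix is a multiple of the first. The ordering of the gains follows from data processing.

Write $\psi(x)=\frac12\log(1+x)$.

***Proposition 1)*** *For the network (7) with any assignment of messages,*

$$\mathcal C_{sum}=\max\sum_{j=1}^{K_2}\Big[\psi(g_j^2v_j)-\psi(g_j^2v_{j-1})\Big],\qquad
v_j\triangleq\sum_{\substack{s\in\mathbb M^*\\ \ell(s)\le j}}\Big(\sum_{i\in\Delta(s)}|a_i|\sqrt{P_{i,s}}\Big)^2.\tag{8}$$

*The maximum is over all $P_{i,s}\ge0$, for $s\in\mathbb M^*$ and $i\in\Delta(s)$, such that $\sum_{s}P_{i,s}\le P_i$ for every $i$.*

*Proof of Proposition 1)* Let $Q$ be constant, let the $W_s$ be independent standard Gaussian variables, and set

$$X_i=\operatorname{sign}(a_i)\sum_{s:\,i\in\Delta(s)}\sqrt{P_{i,s}}\,W_s.$$

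Given $W_{[>j]}$, the signal $S$ is Gaussian with variance $v_j$. Hence $F$ equals the sum in (8), and Theorem 1 gives achievability. The converse is proved in the Appendix. ■

## IV.B) Attainment of the Supremum

***Proposition 2)*** *For every degraded network, discrete or Gaussian, there is an admissible distribution with $F=\mathcal C_{sum}$ in which $Q$ is constant and each $W_s$ is uniform on $[0,1]$.*

*Proof of Proposition 2)* See the Appendix. ■

# CONCLUSION

We proved the sum-rate capacity theorem of [1] for discrete and Gaussian degraded networks, including the reduction to the message set $\mathbb M^*$. The converse applies one identity twice, first to the code and then to a single letter. Between the two applications the messages appear only in the conditioning, so one inequality accounts for both single-letterization and message selection. For Gaussian networks, the same form of the sum-rate reduces the optimization to an allocation of power.

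# APPENDIX

➢ ***Converse for Proposition 1***

Since only the marginals matter, we may couple the noises in (7) so that

$$Y_{j+1}=\rho_jY_j+\sqrt{1-\rho_j^2}\,\tilde Z_{j+1},\qquad j<K_2.$$

Here $\rho_j=g_{j+1}/g_j$, with $0/0=1$, and the $\tilde Z_{j+1}$ are fresh standard Gaussian variables. Put $g_{K_2+1}=0$ and $Z_{K_2+1}=0$.

Fix a distribution in $\mathcal P^*$. Let $S_j=S-\mathbb E[S|W_{[>j]},Q]$ and $u_j=\mathbb E[S_j^2]$. We claim that

$$I\big(\mathbf X;Y_j\,\big|\,Y_{j+1},W_{[>j]},Q\big)\le\psi(g_j^2u_j)-\psi(g_{j+1}^2u_j).\tag{A1}$$

If $j<K_2$ and $g_j=g_{j+1}$, both sides are zero. Otherwise, subtract the conditional means from the outputs and drop $(W_{[>j]},Q)$ from the conditioning. This bounds the left side by

$$h\big(g_jS_j+Z_j\,\big|\,g_{j+1}S_j+Z_{j+1}\big)-h(Z_j|Z_{j+1}).$$

For a given covariance matrix, a jointly Gaussian pair maximizes conditional differential entropy. As $S_j$ is independent of the noises, the last expression is largest for Gaussian $S_j$. In that case it equals the right side of (A1), by degradedness.

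Next, number the messages as in (6) and define

$$D_{i,s}=\mathbb E[X_i|W^s,Q]-\mathbb E[X_i|W^{s-1},Q],\qquad P_{i,s}=\mathbb E[D_{i,s}^2].$$

If $i\notin\Delta(s)$, then $W_s$ is independent of $(X_i,W^{s-1},Q)$, and so $D_{i,s}=0$. Martingale differences with distinct indices $s$ are orthogonal. Therefore $\sum_sP_{i,s}\le\mathbb E[X_i^2]\le P_i$, and

$$u_j=\sum_{s:\,\ell(s)\le j}\mathbb E\Big[\Big(\sum_{i\in\Delta(s)}a_iD_{i,s}\Big)^2\Big]\le v_j$$

by the triangle inequality in $L^2$.

The right side of (A1) is nondecreasing in $u_j$, because $g_j\ge g_{j+1}$. Lemma 2, applied for each value of $Q$, now gives

$$F\le\sum_j\big[\psi(g_j^2v_j)-\psi(g_{j+1}^2v_j)\big].$$

Since $v_0=0$ and $g_{K_2+1}=0$, this is the sum in (8). Theorem 1 completes the converse. The maximum in (8) exists by continuity and compactness. ■

➢ ***Proof of Proposition 2***

It suffices to attain $\mathcal C_{sum}$ with $Q$ constant and with independent real-valued $W_s$ of any laws. Such variables can be written as functions of independent $U_s$, each uniform on $[0,1]$. Using the $U_s$ as auxiliaries leaves $F$ unchanged, because the law of $\mathbf X$ given $U_{[>j]}$ depends only on $W_{[>j]}$. For Gaussian networks, the claim thus follows from the proof of Proposition 1.

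For a discrete network, let $\mathcal X$ be the alphabet of $\mathbf X$. Start from any distribution in $\mathcal P^*$ and fix $Q$ at its best value, which does not decrease $F$. By (6), $F$ is a signed sum of entropies $H(Y_j|W^r)$.

For $s=1,\dots,L$ in turn, suppose that $W_1,\dots,W_{s-1}$ take at most $N_1,\dots,N_{s-1}$ values, and vary only the law $p$ of $W_s$. The entropies with $r\ge s$ contribute one linear function of $p$. Those with $r<s$ are determined by the law of $(W^{s-1},\mathbf X)$, which is also linear in $p$. Hence $F$ is determined by at most $|\mathcal X|N_1\cdots N_{s-1}+1$ linear functions of $p$.

Carathéodory's theorem states that a point in the convex hull of a subset of $\mathbb R^d$ is a convex combination of at most $d+1$ of its points. We may therefore replace $p$, without changing $F$, by a law supported on at most

$$N_s\triangleq|\mathcal X|N_1\cdots N_{s-1}+2$$

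points.

With these alphabet sizes there are finitely many input functions, and for each choice of them $F$ is continuous on a compact set of laws. It therefore has a maximum. This maximum is at least $\sup_{\mathcal P^*}F$ by the reduction above, so it equals $\mathcal C_{sum}$ by Theorem 1. ■
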